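# One integrable sequential test yields Wald's optimal sample size for stationary data

Claude

*Autonomous unpublished manuscript*

## Abstract

Wald's formula states that the best level-$\alpha$ sequential test needs about $\log(1/\alpha)/I$ observations on average, where $I$ is the optimal growth rate of evidence. For dependent data, ergodic theory gives this rate almost surely, but the statement about the mean has traditionally required assumptions on the speed of convergence. We show that stationary alternatives need no such assumption. For any null under which tests can be restarted, including arbitrary i.i.d., exchangeable, Markov and martingale nulls, either every nontrivial test has infinite mean or Wald's formula holds. The same is true for every moment. The proof bets on shifted copies of a single test and amplifies it to all levels while preserving its tail up to constants. It follows that expectation-optimal tests aggregate into log-optimal e-processes. We also characterize simultaneous optimality over classes of alternatives, and give a necessary and sufficient condition for optimality of the sequential probability ratio test. That test can have infinite mean even when Wald's formula holds.

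## 1 Introduction

A level-$\alpha$ sequential test of a null $\mathcal P$ is a stopping time $\tau$ with $P(\tau<\infty)\le\alpha$ for all $P\in\mathcal P$. Write $b=\log(1/\alpha)$. Under an alternative $Q$, a family of tests may be optimal almost surely, meaning $\tau_b/b\to1/I$, or in expectation, meaning $\mathbb E_Q\tau_b/b\to1/I$.

Ram and Ramdas [9] showed that almost surely optimal tests aggregate into an e-process with growth rate $I$, and that thresholding this e-process returns almost surely optimal tests. Expected sample size, the usual criterion of sequential analysis, is missing from this correspondence. Almost sure growth does not control the tail of a rejection time. In the other direction, they give an example in which convergence of the means fails to produce a deterministic growth rate.

We bring expected sample size into the correspondence for all stationary alternatives. Our only assumption on the null is that a test remains valid when it is restarted at a later time. Let $V(b)$ be the smallest mean under $Q$ of a test of level $e^{-b}$. For ergodic $Q$, we prove that

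$$
\text{either}\quad V(b)=\infty\ \text{ for every } b>0,\qquad\text{or}\qquad \frac{V(b)}b\longrightarrow\frac1I<\infty .
$$

Thus a single test of level $0.99$ with finite mean implies Wald's formula with its sharp constant. We assume no mixing under $Q$ and no moments of likelihood ratios, which need not exist.

The main step is to amplify one test $\sigma$ into tests $\rho_b$ of level $e^{-b}$ such that, for $b\ge1$ and every stationary $Q$,

$$
\rho_b\le C\,b\,\sigma^*\quad\text{on every path},\qquad Q(\sigma^*>x)\le C\,Q(\sigma>x).
$$

The variable $\sigma^*$ does not depend on $b$. Dominated convergence then turns almost sure optimality into optimality in expectation.

### Related work

The formula goes back to Wald [19]. For dependent observations, Lai [6] proved that the sequential probability ratio test (SPRT) is asymptotically optimal in $r$th moment when the normalized log-likelihood ratio converges $r$-quickly. This approach was extended to several hypotheses [4, 16]. The assumption was later relaxed to $r$-complete convergence,

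$$
\sum_n n^{r-1}Q\big(|n^{-1}\log L_n-I|>\varepsilon\big)<\infty\quad\text{for all }\varepsilon>0,
$$

and to its lower-tail version; see the survey [17]. These conditions are sufficient, and they also apply to nonstationary models. In the stationary setting considered here, we replace them by conditions that are necessary and sufficient.

For i.i.d. data there is now a theory without regularity assumptions. Ram and Ramdas [10] identified the optimal growth rate. Agrawal, Ram and Ramdas [1], Ramdas [11], and Degenne and Serré [3] related it to stopping times and studied when one procedure attains it at every alternative. In particular, [1] upgrades optimal growth to optimality in expectation for i.i.d. data, and lists the removal of the i.i.d. assumption as an open direction. Our Proposition 2.4 adapts the block argument of [10], together with the covering method of Ornstein and Weiss [7]. For a simple null it is a form of the ergodic theorem for densities [2].

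Validity after restarts also underlies e-detectors [14]. The variable $\sigma^*$ is an ergodic analogue of the quantile maximal functions of harmonic analysis [15]. Universal codes give tests against all ergodic alternatives [12], and our Proposition 5.4 is a limitation on such tests in the spirit of [13].

### Contributions

1. We amplify one test to every level while preserving its tail, up to constants, under all stationary laws (Theorem 3.1).
2. We prove the dichotomy above for every moment and every stationary alternative, ergodic or not (Theorem 4.1).
3. We show that expectation-optimal tests yield log-optimal e-processes, and characterize simultaneous optimality over a class of alternatives (Corollary 4.2 and Theorem 4.3).
4. We determine exactly when the SPRT is optimal (Theorem 5.1). We show that it can fail when other tests succeed, and that no family of tests is universally optimal in expectation.

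Section 2 gives the setting and Section 3 the amplification theorem. Section 4 derives Wald's formula, Section 5 treats the SPRT, and Section 6 concludes. Appendix A shows that our assumptions cannot be dropped. The remaining appendices contain all proofs.

## 2 Problem setup and restartable nulls

Observations $X_1,X_2,\dots$ take values in a measurable space $\mathsf X$. On $\Omega=\mathsf X^{\mathbb N}$, let $\mathcal F_t$ be generated by $X_1,\dots,X_t$, with $\mathcal F_0$ trivial. Let $\theta$ be the left shift and $\mathcal I$ its invariant $\sigma$-field. A law $Q$ is *stationary* if $Q\circ\theta^{-1}=Q$. The null $\mathcal P$ is a nonempty set of laws on $\Omega$, and $\overline P(A):=\sup_{P\in\mathcal P}P(A)$.

An *e-value* is a nonnegative variable with mean at most one under every $P\in\mathcal P$. An *e-process* is an adapted process that is an e-value at each finite stopping time.

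**Definition 2.1.** A *test* is a stopping time $\tau$ with values in $\{1,2,\dots,\infty\}$. Its *size* is $\overline P(\tau<\infty)$. In a *family of tests* $(\tau_b)_{b>0}$, the size of $\tau_b$ is at most $e^{-b}$. For $r>0$, put

$$
V_r(b):=\inf\{\mathbb E_Q\tau^r:\ \tau\text{ has size at most }e^{-b}\}.
$$

A family is *$r$-optimal* under $Q$ if $V_r$ is finite and $\mathbb E_Q\tau_b^r=V_r(b)+o(b^r)$ as $b\to\infty$.

By Ville's inequality [18], the threshold times $T_b(E):=\inf\{t\ge1:E_t\ge e^b\}$ of an e-process form a family of tests. Conversely, a family of tests has the weighted aggregate of indicators (WAIT) of [9],

$$
M_t[\tau]:=\sum_{m\ge1}\frac{e^m}{m(m+1)}\mathbf 1\{\tau_m\le t\}.\tag{1}
$$

It is an e-process, since it is nondecreasing and its limit has null mean at most one.

**Definition 2.2.** Let $K\ge1$. The null is *$K$-restartable* if, for all $P\in\mathcal P$, all $i,n\ge0$ and all bounded $\mathcal F_n$-measurable $f\ge0$,

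$$
\mathbb E_P[f\circ\theta^i\mid\mathcal F_i]\le K\sup_{P'\in\mathcal P}\mathbb E_{P'}f\qquad P\text{-a.s.}\tag{2}
$$

Condition (2) holds with $K=1$ whenever the conditional law of the future is again a null law. On a standard Borel space this covers:

- every class of i.i.d. laws, and the class of all exchangeable laws;
- every class of time-homogeneous Markov or hidden Markov models with unrestricted initial distribution;
- martingale nulls such as $\{P:\mathbb E_P[g(X_{t+1})\mid\mathcal F_t]\le0\text{ for all }t\}$, for bounded $g$.

A single stationary Markov or hidden Markov model with finitely many states is also covered. Here $K$ is the reciprocal of the smallest positive stationary probability.

Except in Appendix A, **the null is $K$-restartable and all alternatives are stationary.**

**Definition 2.3.** Let $\mathcal E_n$ be the set of $\mathcal F_n$-measurable e-values with bounded logarithm. The *information rate* of $Q$ is

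$$
I=I_Q:=\operatorname*{ess\,sup}_{n\ge1,\ f\in\mathcal E_n}\ \frac1n\,\mathbb E_Q[\log(f/K)\mid\mathcal I]\ \in[0,\infty].
$$

We use $1/0=\infty$ and $1/\infty=0$. The rate is constant if $Q$ is ergodic, and for i.i.d. hypotheses with $K=1$ it is the rate of [10]. The next proposition shows that it is the optimal growth rate in general.

**Proposition 2.4.**

1. There is a finite nondecreasing e-process $W$ with $t^{-1}\log W_t\to I$ almost surely under $Q$. If $\mathsf X$ is finite, one $W$ works for every stationary $Q$.
2. Every adapted sequence of e-values satisfies $\limsup_t t^{-1}\log E_t\le I$ almost surely under $Q$.

**Corollary 2.5.** Let $(\tau_b)$ be a family of tests. Along any sequence $b_m\ge m$, we have $\liminf_m\tau_{b_m}/b_m\ge1/I$ almost surely under $Q$. Consequently, $\liminf_{b\to\infty}V_r(b)/b^r\ge\mathbb E_QI^{-r}$.

## 3 The Amplification Theorem

Let $\sigma$ be a test of size less than $1/K$, and write $\sigma_i:=\sigma\circ\theta^i$. By (2) and monotone convergence, there is $a\in(0,1)$ such that

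$$
P(\sigma_i<\infty\mid\mathcal F_i)\le a\quad\text{a.s., for all }P\in\mathcal P\text{ and }i\ge0.\tag{3}
$$

This is the only property of the null used in this section. Define

$$
\varepsilon:=\frac{1-a}8,\qquad p:=\frac{1+a}2,\qquad\gamma:=p\log\frac pa+(1-p)\log\frac{1-p}{1-a}>0,
$$

and the *maximal quantile*

$$
\sigma^*:=\inf\big\{x\in\mathbb N:\ \#\{0\le i<m:\sigma_i>x\}\le\varepsilon m\ \text{ for every }m\ge1\big\}.
$$

**Theorem 3.1.** For $b>0$, let $k=\lceil\gamma^{-1}(b+\log\frac2{1-a})\rceil$. There is a test $\rho_b$ of size at most $e^{-b}$, constructed from $\sigma$, $a$ and $b$ alone, such that on every path

$$
\boxed{\,4k\le\rho_b\le12\,k\,\sigma^*.\,}\tag{4}
$$

Moreover, for every stationary $Q$ and every $x\ge0$,

$$
Q(\sigma^*>x)\le\frac8{1-a}\,Q(\sigma>x).\tag{5}
$$

With i.i.d. data, one can amplify a test by running copies of it one after another. Under dependence, the moment at which one copy stops is not a typical time, so stationarity does not determine the law of the next copy. Majority votes over fixed blocks avoid this problem. However, the right block length is unknown, and a union bound over all lengths costs an iterated logarithm (Proposition 5.2).

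Our construction avoids the union bound by treating each copy of $\sigma$ as a ticket that pays $1/a$ if it stops. The bettor spreads most of her capital over a long window of tickets and waits until almost all of them have paid. She then risks only her profit on an aggressive bet at the current block length. Each attempt therefore starts with the same capital, however many attempts came before it.

**Corollary 3.2.** The e-process $M[\rho]$ is finite. There is a constant $C_a$ such that, for every e-process $W$, the e-process $E=(W+M[\rho])/2$ satisfies $T_b(E)\le C_a\,b\,\sigma^*$ on every path for all $b\ge1$.

## 4 Wald's Formula and Notions of Optimality

We now state the main result.

**Theorem 4.1.** For every $r>0$, exactly one of the following holds.

1. $V_r(b)=\infty$ for every $b>\log K$.
2. $V_r(b)<\infty$ for every $b>0$, and

$$
\boxed{\ \lim_{b\to\infty}\frac{V_r(b)}{b^r}=\mathbb E_Q\big[I^{-r}\big]<\infty.\ }\tag{6}
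$$

In the second case, there is a finite nondecreasing e-process $E$ such that, under $Q$,

$$
\frac{\log E_t}t\to I\ \text{ a.s.},\qquad\frac{T_b(E)}b\to\frac1I\in L^r\ \text{ a.s. and in }L^r.\tag{7}
$$

For ergodic $Q$ with $I<\infty$ and $r=1$, these threshold tests are optimal in all four senses distinguished in [9]: almost surely, in probability, in $L^1$ and in expectation. The converse passage, from expectation optimality to log-optimality, also holds.

**Corollary 4.2.** If $(\tau_b)$ is $r$-optimal under $Q$, then $\tau_b/b\to1/I$ in $L^r$, and $t^{-1}\log M_t[\tau]\to I$ in probability.

Neither nestedness nor concentration is assumed. This is consistent with the counterexample in [9], where the mean is compared with a prescribed constant and the growth rate turns out to be random. Here the mean is compared with the best attainable mean. If the resulting growth rate is random, it is still the best possible one, by Proposition 2.4.

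Since $\rho_b$ does not depend on $Q$, we can also treat simultaneous optimality over a class of alternatives, a question raised in [9].

**Theorem 4.3.** For any class $\mathcal Q$ of stationary laws and any $r>0$, the following are equivalent.

1. One family of tests is $r$-optimal under every $Q\in\mathcal Q$.
2. One family satisfies $\tau_b/b\to1/I_Q$ in probability under every $Q\in\mathcal Q$, and one test of size less than $1/K$ has finite $r$th moment under every $Q\in\mathcal Q$.
3. One finite nondecreasing e-process satisfies (7) under every $Q\in\mathcal Q$.

If $\mathsf X$ is finite, the first requirement in statement 2 always holds.

## 5 The Likelihood Ratio Test

Consider a simple $K$-restartable null $\{P\}$, and suppose that $Q$ has a finite density $L_t$ with respect to $P$ on each $\mathcal F_t$. The one-sided SPRT is $T_b(L)$. The two-sided SPRT stops at $T_{b,b'}:=\inf\{t:\log L_t\notin(-b',b)\}$. Let

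$$
\pi_n:=\min_{A\in\mathcal F_n}\{P(A)+Q(A^c)\}
$$

be the smallest total error of a test based on $n$ observations.

**Theorem 5.1.** For every $r>0$, the following are equivalent.

1. $\mathbb E_QT_b(L)^r<\infty$ for some $b>\log K$.
2. $\sum_nn^{r-1}\pi_n<\infty$.
3. The family $(T_b(L))$ is $r$-optimal.
4. $b^{-r}\,\mathbb E_QT_{b,b'}^r\to\mathbb E_QI^{-r}<\infty$ as $\min(b,b')\to\infty$.

The criterion involves no concentration of $n^{-1}\log L_n$ around $I$. For example, let $P$ be i.i.d. uniform on three letters, and let $Q$ be any stationary law that uses only two of them. Then $\pi_n\le(2/3)^n$, so the SPRT is optimal in every moment, however long the memory of $Q$.

Fixed-sample errors also give a way to decide which case of Theorem 4.1 holds. For a general null, put

$$
\beta_n:=\inf\{Q(A^c):A\in\mathcal F_n,\ \overline P(A)\le1/(8K)\}.
$$

**Proposition 5.2.**

1. If (6) holds, then $\sum_j2^{jr}\beta_{2^j}<\infty$.
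2. If $\sum_j(2^j\log(j+1))^r\beta_{2^j}<\infty$, then (6) holds.
3. In the setting of Theorem 5.1, if $\sum_j(2^jj)^r\beta_{2^j}<\infty$, then the SPRT is $r$-optimal.

The iterated logarithm in statement 2 recalls Farrell's bound [5]. Statement 3 asks for more, and the SPRT can indeed fail when other tests succeed, although the likelihood ratio is exactly log-optimal.

**Proposition 5.3.** For the fair coin null, there is an ergodic $Q$ with $0<I<\infty$ such that $V_1(b)\sim b/I$, while $\mathbb E_QT_b(L)=\infty$ for every $b>0$.

Finally, on a finite alphabet one family of tests is almost surely optimal against all stationary laws, by Proposition 2.4. This has no analogue in expectation, even among alternatives that are individually easy.

**Proposition 5.4.** Let the null be the fair coin, let $\sigma$ be any test of size less than one, and let $r>0$. There is an ergodic $Q$ for which $\pi_n$ decays exponentially but $\mathbb E_Q\sigma^r=\infty$. Hence no family is $r$-optimal under all ergodic laws with exponentially decaying $\pi_n$.

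## 6 Conclusion

For a restartable null and a stationary alternative, the only obstruction to Wald's formula is the absence of an integrable test. Once such a test is available, optimal tests and log-optimal e-processes can be converted into each other in every sense considered here.

Our results are first order, and the constants in Theorem 3.1 have not been optimized. It remains open to characterize the nulls for which the dichotomy holds, and to find the weakest assumptions that give a second-order expansion of $V_r$.

## A Counterexamples showing that the assumptions are needed

In the first two examples, the likelihood ratio grows at a positive deterministic rate, and at every level there is a test that is bounded under $Q$. Nevertheless, $V_1(b)/b\to\infty$.

**Example A.1 (a nonstationary alternative).** Let $P$ be the fair coin on $\{0,1\}$. To generate $Q$, draw $N$ with $\Pr(N\ge n)=n^{-1/4}$. Set $X_t=1$ if $t$ is a square or $t>N$, and toss a fair coin otherwise. On $\{N=n\}$ we have $\Pr(N=n)2^{t-n}\le L_t\le2^t$ for $t>n$, so $t^{-1}\log L_t\to\log2$.

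Checking the first $k$ squares gives a test of size $2^{-k}$ that stops at time $k^2$ under $Q$. Now let $\tau$ be any test of size at most $2^{-k}$, with $k\ge2$, and put $n=(k-1)^2$. Given $N\ge n$, the law of the data on $\mathcal F_n$ is at most $2^{k-1}P$. Thus $Q(\tau>n)\ge n^{-1/4}/2$, and $\mathbb E_Q\tau\ge(k-1)^{3/2}/2$.

**Example A.2 (an ergodic null that is not restartable).** Let $(Z_t)$ be the indicator process of a stationary renewal process with $\Pr(Z_1=\dots=Z_n=0)=(n+1)^{-1/2}$. It exists because this sequence is convex and decreases from one to zero. Under $Q$, set $X_t=Z_t$. Under $P$, multiply each $Z_t$ by an independent fair sign. Both laws are stationary and ergodic, and $L_t=2^{Z_1+\dots+Z_t}$ under $Q$.

Rejecting at time $n$ if no $-1$ has appeared has power one, and its size tends to zero as $n\to\infty$. However, a test of size at most $\alpha$ cannot stop on an initial run of $n$ zeros if $(n+1)^{-1/2}>\alpha$. Summing these probabilities over $n\ge0$ shows that its mean under $Q$ is at least $1/\alpha-1$.

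**Example A.3 (the threshold $1/K$).** Let $P_0\ne Q$ be i.i.d. laws and $K\ge2$. The simple null $P=(1-1/K)P_0+Q/K$ is $K$-restartable. Testing $P_0$ against $Q$ gives an integrable test at each level above $1/K$. But every test that stops almost surely under $Q$ has size at least $1/K$.

## B Omitted Proofs for the Amplification Theorem

We use two classical results [8]. Let $Q$ be stationary, let $h$ be integrable, and put $A_mh=m^{-1}\sum_{i<m}h\circ\theta^i$. *Birkhoff's theorem* states that $A_mh\to\mathbb E_Q[h\mid\mathcal I]$ almost surely. The *maximal ergodic inequality* states that $Q(\sup_mA_mh>\varepsilon)\le\mathbb E_Qh/\varepsilon$ when $h\ge0$.

**Proof of Theorem 3.1.** For an integer $x\ge1$, we have $\{\sigma^*>x\}=\{\sup_mA_m\mathbf 1\{\sigma>x\}>\varepsilon\}$. The maximal ergodic inequality gives (5) for such $x$. It extends to all $x\ge0$ because both variables take values in $\{1,2,\dots,\infty\}$. It remains to construct $\rho_b$.

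*Step 1: betting on copies of $\sigma$.* A bettor starts with one unit. At time $i$ she stakes a bounded $\mathcal F_i$-measurable amount $s_i\ge0$ on ticket $i$. The ticket pays $s_i/a$ at time $i+\sigma_i$ if that time is finite. Her cash at time $t$, before staking, is

$$
C_t=1-\sum_{i<t}s_i+\frac1a\sum_{i<t}s_i\mathbf 1\{i+\sigma_i\le t\}.
$$

We require $s_t\le C_t$, so that $C\ge0$. For $P\in\mathcal P$, define

$$
N_t=1+\sum_{i<t}s_i\Big(\frac1aP(\sigma_i<\infty\mid\mathcal F_t)-1\Big).
$$

Then $N_t\ge C_t$ almost surely. By (3),

$$
\mathbb E_P[N_{t+1}\mid\mathcal F_t]-N_t=s_t\Big(\frac1aP(\sigma_t<\infty\mid\mathcal F_t)-1\Big)\le0 .
$$

So $N$ is a nonnegative supermartingale with $N_0=1$, and Ville's inequality gives

$$
\overline P\big(C_t\ge e^b\text{ for some }t\big)\le e^{-b}.\tag{8}
$$

*Step 2: the strategy.* Put $u=a/(1-2\varepsilon)$ and $v=1-u=3(1-a)/(3+a)$. Since $v\ge(1-a)/2$, the choice of $k$ gives $ve^{k\gamma}\ge e^b$.

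The bettor plays in stages. A stage of *scale* $n$ begins at time $2kn$ with at least one unit of cash and ends at time $4kn$. The first stage has scale $1$, and nothing is staked outside the stages. In each stage, the unit is divided between two accounts.

- The *reserve* holds $u$. It stakes $u/(2kn)$ on each of the $2kn$ tickets $i\in[2kn,4kn)$.
- The *gamble* starts with $g_0=v$ and plays $k$ rounds. Round $l\in\{0,\dots,k-1\}$ begins at time $t_l=2kn+2nl$, and stakes $g_l/(2n)$ on each ticket $i\in[t_l,t_l+n)$.

Let $f_l$ be the fraction of the $n$ tickets of round $l$ with $\sigma_i>n$. It is known at time $t_{l+1}$, and the other tickets of the round have paid by then. So the gamble has available at least

$$
g_{l+1}:=g_l\Big(\frac12+\frac{1-f_l}{2a}\Big).\tag{9}
$$

Any additional receipts of the gamble are left unused.

If $g_k\ge e^b$, the bettor stops and we set $\rho_b=4kn$. Otherwise, the next scale is the least integer $n'\ge2n$ such that a fraction at least $1-2\varepsilon$ of this stage's reserve tickets have paid by time $2kn'$. This is a stopping time. By then the reserve has received at least $u(1-2\varepsilon)/a=1$, which funds the next stage. If there is no such $n'$, or if no stage succeeds, we set $\rho_b=\infty$.

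All stakes are adapted and affordable, and $C_{\rho_b}\ge e^b$ when $\rho_b<\infty$. By (8), $\rho_b$ has size at most $e^{-b}$. Clearly $\rho_b\ge4k$.

*Step 3: the time bound.* Fix a path with $\sigma^*<\infty$. In a stage of scale $n$, at most $4\varepsilon kn$ indices $i<4kn$ have $\sigma_i>\sigma^*$. They form a fraction at most $2\varepsilon$ of the reserve tickets. The other reserve tickets pay by time $4kn+\sigma^*\le2k(2n+\sigma^*)$. Hence, after an unsuccessful stage,

$$
2n\le n'\le2n+\sigma^*.
$$

Unless the test has already stopped, there is therefore a first stage with $n\ge\sigma^*$, and its scale satisfies $n\le3\sigma^*$.

In that stage, $\sum_lnf_l\le4\varepsilon kn$, so the average of the $f_l$ is at most $4\varepsilon=1-p$. By concavity, for $f\in[0,1]$,

$$
\log\Big(\frac12+\frac{1-f}{2a}\Big)\ge(1-f)\log\frac pa+f\log\frac12 .
$$

The right side is affine and decreasing in $f$. It equals $\gamma$ at $f=1-p$, because $(1-p)/(1-a)=1/2$. Summing over the rounds and using (9) gives $g_k\ge ve^{k\gamma}\ge e^b$. Thus $\rho_b\le4kn\le12k\sigma^*$. ∎

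**Proof of Corollary 3.2.** The lower bound in (4) shows that only finitely many terms of $M_t[\rho]$ are nonzero. Take $m=\lceil2b\rceil+4$. Since $m(m+1)\le3e^{m/2}$, on $\{\rho_m\le t\}$ we have

$$
E_t\ge\frac{e^m}{2m(m+1)}\ge\frac{e^{m/2}}6\ge e^b.
$$

So $T_b(E)\le\rho_m$, and the upper bound in (4) completes the proof. ∎

## C Omitted Proofs for the Information Rate

By monotone convergence, (2) extends to $[0,\infty]$-valued $f$. Successive conditioning then gives the following *product rule*: if $f_l$ is an $\mathcal F_{n_l}$-measurable e-value and the finitely many intervals $(i_l,i_l+n_l]$ are disjoint, then $\prod_l(f_l\circ\theta^{i_l}/K)$ is an e-value.

**Lemma C.1.** Given $f_j\in\mathcal E_{n_j}$ for $j\ge1$, there is a finite nondecreasing e-process $W$ such that, under every stationary $Q$,

$$
\liminf_t\frac{\log W_t}t\ge\sup_j\frac1{n_j}\mathbb E_Q[\log(f_j/K)\mid\mathcal I]\quad\text{a.s.}
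$$

*Proof.* With empty products equal to one, put

$$
G^j_t=\prod_{i=0}^{t-n_j}\big(f_j\circ\theta^i/K\big)^{1/n_j}.
$$

Group the indices $i$ by their residue modulo $n_j$. By the product rule, $G_t^j$ is the geometric mean of $n_j$ e-values. It is at most their arithmetic mean, so it is an e-value. By Birkhoff's theorem, $t^{-1}\log G^j_t\to n_j^{-1}\mathbb E_Q[\log(f_j/K)\mid\mathcal I]$. Now take

$$
W_t=\sum_{s=1}^t\frac1{s(s+1)}\sum_{j=1}^s2^{-j}G^j_s .
$$

This process is finite and nondecreasing, and its limit has null mean at most one. Keeping only the term with $s=t$ and a fixed $j$ gives the bound. ∎

**Proof of Proposition 2.4.** The essential supremum defining $I$ is attained by a countable subfamily. Lemma C.1 therefore gives $W$ with $\liminf_tt^{-1}\log W_t\ge I$. If $\mathsf X$ is finite, use all rational-valued members of all $\mathcal E_n$. They approximate every member uniformly from below, and they do not depend on $Q$. It remains to prove statement 2, which also gives the matching upper bound for $W$.

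*Step 1: the bound in probability.* We claim that for every adapted sequence of e-values and every $c\in(0,\infty)$,

$$
Q(I<c,\ E_t\ge e^{ct})\longrightarrow0.\tag{10}
$$

Let $Z_t=t^{-1}\log(1+W_t+E_t)\ge0$. Truncations from above of $(1+W_t+E_t)/3$ belong to $\mathcal E_t$. By monotone convergence,

$$
\mathbb E_Q[Z_t\mid\mathcal I]\le I+t^{-1}\log(3K).
$$

Since $\liminf_tZ_t\ge I$, dominated convergence gives $\mathbb E_Q[(I-Z_t)^+;I<c]\to0$. Together with the last display, this implies $\mathbb E_Q[(Z_t-I)^+;I<c]\to0$. On the event in (10) we have $Z_t-I\ge c-I>0$, so (10) follows.

*Step 2: the almost sure bound.* Suppose that statement 2 fails. Then there are $0<c<c'$ such that $B=\{\limsup_tt^{-1}\log E_t>c'\}$ satisfies $Q(B,\ I<c)>0$. The invariant event

$$
D=\{I<c,\ Q(B\mid\mathcal I)>0\}
$$

has positive probability. Define the adapted e-values

$$
\widetilde E_t=\frac1K\sum_{i=0}^{t-1}2^{-i-1}E_{t-i}\circ\theta^i .
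$$

By Birkhoff's theorem, almost every orbit starting in $D$ visits $B$. Hence, almost surely on $D$, we have $\widetilde E_n\ge e^{c'n}$ for infinitely many $n$.

Let $H$ be the binary entropy function in nats. Choose $\delta>0$ and an integer $n_0\ge2$ such that

$$
(1-2\delta)c'-n_0^{-1}\log K-2H(1/n_0)>c.\tag{11}
$$

The time $\nu=\inf\{n\ge n_0:\widetilde E_n\ge e^{c'n}\}$ is almost surely finite on $D$. So for some integer $N$, the event $D'=D\cap\{Q(\nu>N\mid\mathcal I)<\delta\}$ has positive probability.

Consider all collections of disjoint intervals $(i,i+n]\subseteq(0,t]$ with integer endpoints and lengths at least $n_0$. A collection is determined by its sets of left and right endpoints, each of size at most $t/n_0$. So there are at most $e^{2tH(1/n_0)}$ collections. Let $U_t$ be the average, over all collections, of

$$
\prod_{(i,i+n]}\big(\widetilde E_n\circ\theta^i/K\big).
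$$

By the product rule, $(U_t)$ is an adapted sequence of e-values.

Now build one collection greedily, starting at $i=0$ and ending at $i=t$. If $\nu\circ\theta^i\le\min(N,t-i)$, select the interval $(i,i+\nu\circ\theta^i]$ and move to its right endpoint. Otherwise move to $i+1$. The second case occurs only if $\nu\circ\theta^i>N$ or $i>t-N$.

By Birkhoff's theorem, almost surely on $D'$ the selected intervals have total length at least $(1-2\delta)t$ for all large $t$. Keeping only this collection in the average and using (11), we obtain $U_t\ge e^{ct}$ for all large $t$, almost surely on $D'$. This contradicts (10) applied to $(U_t)$. ∎

**Proof of Corollary 2.5.** The variables

$$
E_t=\sum_m\frac{e^{b_m}}{m(m+1)}\mathbf 1\{\tau_{b_m}\le t\}
$$

are adapted e-values. Suppose that $\tau_{b_m}\le cb_m$ for infinitely many $m$, where $c>0$. For these $m$, at time $t=\lceil cb_m\rceil$ we have $\log E_t\ge b_m-2\log(b_m+1)$. Hence $\limsup_tt^{-1}\log E_t\ge1/c$. Outside a single null set, Proposition 2.4 then gives $c\ge1/I$. This proves the first claim.

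For the second, choose $\tau_b$ with $\mathbb E_Q\tau_b^r\le V_r(b)+1$. Every sequence tending to infinity has a subsequence with $b_m\ge m$, and Fatou's lemma applies along it. ∎

## D Omitted Proofs for Optimality Implications

The first lemma extends the two conversions of [9] to random and infinite rates.

**Lemma D.1.**

1. If $E$ is finite and $t^{-1}\log E_t\to I$ on a path, then $T_b(E)/b\to1/I$ on that path.
2. If $I>0$ almost surely and a family satisfies $\tau_b/b\to1/I$ in probability, then $t^{-1}\log M_t[\tau]\to I$ in probability.

*Proof.* For $0<c<I$, eventually $\log E_t\ge ct$, so $T_b(E)\le\lceil b/c\rceil$ for large $b$. For $c>I$, there is a finite $C$ with $\log E_t\le ct+C$ for all $t$, so $T_b(E)\ge(b-C)/c$. This proves statement 1.

For statement 2, fix $c>0$ and put $m=\lfloor ct\rfloor$. Then

$$
Q(I>c,\ \tau_m>t)\le Q(1/I<1/c,\ \tau_m/m>1/c)\to0.
$$

On $\{\tau_m\le t\}$ we have $\log M_t[\tau]\ge ct-O(\log t)$. Applying this on arbitrarily fine finite grids of values $c$ gives the lower bound in probability. Proposition 2.4 gives the upper bound. ∎

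**Proof of Theorem 4.1.** Suppose that the first case fails. Then some test $\sigma$ of size less than $1/K$ has $\mathbb E_Q\sigma^r<\infty$. By (5), $\mathbb E_Q(\sigma^*)^r<\infty$, and by (4), $V_r(b)<\infty$ for every $b>0$.

Let $W$ be given by Proposition 2.4, and put $E=(W+M[\rho])/2$. This e-process is finite and nondecreasing. Since $E\ge W/2$, Proposition 2.4 gives $t^{-1}\log E_t\to I$ almost surely. By Lemma D.1, $T_b(E)/b\to1/I$ almost surely.

Corollary 3.2 gives $T_b(E)/b\le C_a\sigma^*$ for all $b\ge1$. Dominated convergence now proves (7). In particular,

$$
\limsup_b\frac{V_r(b)}{b^r}\le\mathbb E_QI^{-r}<\infty.
$$

Corollary 2.5 gives the matching lower bound. ∎

**Proof of Corollary 4.2.** Put $Y_b=(\tau_b/b)^r$. By Theorem 4.1, $\mathbb E_QY_b\to\mathbb E_QI^{-r}<\infty$. In particular, $I>0$ almost surely.

By Corollary 2.5 and dominated convergence, $\mathbb E_Q(I^{-r}-Y_b)^+\to0$ along every sequence with $b_m\ge m$, and hence as $b\to\infty$. Convergence of the means then implies $Y_b\to I^{-r}$ in $L^1$. So $\tau_b/b\to1/I$ in probability, with uniformly integrable $r$th powers, and therefore in $L^r$. Lemma D.1 gives the claim about $M[\tau]$. ∎

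**Proof of Theorem 4.3.**

*(1 ⇒ 2).* Corollary 4.2 gives convergence in probability. Choose $m_0$ with $\sum_{m\ge m_0}e^{-m}<1/K$, and put $\sigma=\min_{m\ge m_0}\tau_m$. This test has size less than $1/K$. Under each $Q\in\mathcal Q$, some $\tau_m$ with $m\ge m_0$ has finite $r$th moment, and hence so does $\sigma$.

*(2 ⇒ 3).* Define

$$
f_n=\min\big\{(1+M_n[\tau])/2,\ e^{n^2}\big\}\in\mathcal E_n,
$$

and let $W$ be the process of Lemma C.1 for this sequence. Fix $Q\in\mathcal Q$. Theorem 4.1 shows that $I_Q>0$ almost surely. By Lemma D.1, $n^{-1}\log(f_n/K)\to I_Q$ in probability.

These variables are bounded below by $-\log(2K)$. The conditional Fatou lemma, along an almost surely convergent subsequence, gives

$$
\sup_n\frac1n\mathbb E_Q[\log(f_n/K)\mid\mathcal I]\ge I_Q.
$$

So $t^{-1}\log W_t\to I_Q$ almost surely, by Lemma C.1 and Proposition 2.4. Let $(\rho_b)$ be the amplification of the test in statement 2. The e-process $(W+M[\rho])/2$ does not depend on $Q$, and it satisfies (7) by the proof of Theorem 4.1.

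*(3 ⇒ 1).* By (7) and Theorem 4.1, the threshold tests are $r$-optimal.

If $\mathsf X$ is finite, the threshold tests of the common process in Proposition 2.4 satisfy the first requirement of statement 2, by Lemma D.1. ∎

## E Omitted Proofs for the Likelihood Ratio Test

We begin with the standard majority vote. For $A\in\mathcal F_n$, let $A^{(k)}\in\mathcal F_{kn}$ be the event that at least $k/2$ of the events $\theta^{-ln}A$, $0\le l<k$, occur. Then

$$
\overline P(A^{(k)})\le\big(4K\overline P(A)\big)^{k/2},\qquad Q\big((A^{(k)})^c\big)\le2Q(A^c).\tag{12}
$$

The first bound follows from (2) and a union bound over at most $2^k$ sets of blocks. The second follows from Markov's inequality and stationarity.

**Proof of Theorem 5.1.**

*(1 ⇒ 2).* Put $\sigma=T_b(L)$, $a=Ke^{-b}<1$ and $\delta=(1-a)/2$, so that (3) holds. For fixed $n$, define

$$
Y_i=\mathbf 1\{\sigma_i\le n\},\qquad A_n=\Big\{\frac1n\sum_{i<n}Y_i\ge a+\delta\Big\}\in\mathcal F_{2n}.
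$$

Markov's inequality gives $Q(A_n^c)\le Q(\sigma>n)/\delta$.

Let $D_i=Y_i-\mathbb E_P[Y_i\mid\mathcal F_i]$. For $d\ge0$, the difference $D_i-\mathbf 1\{d<\sigma_i\le n\}$ is $\mathcal F_{i+d}$-measurable. Also, $\mathbb E_P[D_{i+d}\mid\mathcal F_{i+d}]=0$ and $|D_{i+d}|\le1$. Therefore

$$
\mathbb E_P[D_iD_{i+d}]\le P(d<\sigma_i\le n)\le KP(d<\sigma\le n)\le Ke^{-b}Q(d<\sigma\le n)\le Q(\sigma>d).
$$

The third inequality uses $L_\sigma\ge e^b$. On $A_n$ we have $\sum_{i<n}D_i\ge\delta n$, so Chebyshev's inequality gives

$$
P(A_n)\le\frac2{\delta^2n}\sum_{d<n}Q(\sigma>d)=\frac{2\,\mathbb E_Q[\sigma\wedge n]}{\delta^2n}=O\big(n^{-\min(r,1)}\big).
$$

Applying (12) with a sufficiently large fixed $k$ yields

$$
\pi_{2kn}\le O(n^{-r-1})+\frac2\delta Q(\sigma>n).
$$

Since $\pi_n$ is nonincreasing and $\mathbb E_Q\sigma^r<\infty$, statement 2 follows.

*(2 ⇒ 3).* The process $W$ of Proposition 2.4 satisfies $\mathbb E_Q[W_t/L_t]\le\mathbb E_PW_t\le1$. By the Borel–Cantelli lemma, eventually $L_t\ge W_t/t^2$. Hence $t^{-1}\log L_t\to I$ by Proposition 2.4, and $T_b(L)/b\to1/I$ almost surely by Lemma D.1.

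Let $B_n\in\mathcal F_n$ attain $\pi_n$. For $b\ge1$, put $k=2\lceil b\rceil+2\le6b$. For all $n$ so large that $4K\pi_n\le1/e$, a change of measure and (12) give

$$
\begin{aligned}
Q(T_b(L)>kn)&\le Q(L_{kn}<e^b)\le Q\big((B_n^{(k)})^c\big)+e^bP(B_n^{(k)})\\
&\le2\pi_n+e^b(4K\pi_n)^{\lceil b\rceil+1}\le(2+4K)\pi_n .
\end{aligned}
$$

By statement 2, the variables $(T_b(L)/b)^r$, $b\ge1$, are uniformly integrable. Their means converge to $\mathbb E_QI^{-r}<\infty$, which is optimal by Theorem 4.1.

*(3 ⇒ 4).* We have $T_{b,b'}\le T_b(L)$. Since $1/L$ is a nonnegative $Q$-supermartingale, Ville's inequality gives $Q(T_{b,b'}\ne T_b(L))\le e^{-b'}$. Statement 4 now follows from the $L^r$ convergence in Corollary 4.2.

*(4 ⇒ 1).* For a sufficiently large fixed $b$, the moments $\mathbb E_QT_{b,b'}^r$ stay bounded as $b'\to\infty$. Since $T_{b,b'}\uparrow T_b(L)$ almost surely under $Q$, monotone convergence applies. ∎

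**Proof of Proposition 5.2.** For statement 1, take a test $\tau$ of size at most $1/(8K)$ with finite $r$th moment. Then $\beta_n\le Q(\tau>n)$, and the series converges.

For the other statements, choose $A_j\in\mathcal F_{2^j}$ with $\overline P(A_j)\le1/(8K)$ and $Q(A_j^c)\le\beta_{2^j}+2^{-j^2}$. By (12), the event $A_j^{(k_j)}$ depends on $N_j=k_j2^j$ observations, has null probability at most $2^{-k_j/2}$, and fails under $Q$ with probability at most $2Q(A_j^c)$.

For statement 2, take $k_j=\lceil4\log_2(j+1)+2\log_2K\rceil$. Let $\sigma$ be the first $N_j$, $j\ge1$, for which $A_j^{(k_j)}$ occurs. Its size is at most $K^{-1}\sum_{j\ge1}(j+1)^{-2}<1/K$, and

$$
\mathbb E_Q\sigma^r\le N_1^r+2\sum_jN_{j+1}^rQ(A_j^c)<\infty.
$$

Theorem 4.1 gives (6).

For statement 3, take $k_j=\lceil2r+2\rceil j$. Then $\pi_{N_j}\le2^{-(r+1)j}+2Q(A_j^c)$, so $\sum_jN_{j+1}^r\pi_{N_j}<\infty$. Monotonicity of $\pi_n$ gives statement 2 of Theorem 5.1. ∎

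**Proof of Proposition 5.3.** Use the alphabet $\{-1,1\}$. Let $q_j=c\,2^{-j}j^{-3/2}$, $j\ge1$, be a probability distribution. Define a Markov chain $(J_t)$ as follows. From state $j$ it stays put with probability $1-4^{-j}$. Otherwise it is redrawn from the distribution proportional to $(4^{-i}q_i)_{i\ge1}$.

The chain is irreducible with stationary law $q$, and we start it from $q$. Given the chain, let the $X_t$ be independent with means $2^{-J_t/2}$. The resulting law $Q$ is stationary and ergodic.

*An integrable test.* Let $\sigma$ be the first time $n=2^i$, $i\ge1$, at which

$$
X_1+\dots+X_n\ge2\sqrt{n\log(i+1)}.
$$

By Hoeffding's inequality, its size is at most $\sum_{i\ge1}(i+1)^{-2}<1$.

The chain can visit $j$ only by starting there or by being redrawn there, so

$$
\Pr\big(\max_{t\le n}J_t=j\big)\le q_j(1+n4^{-j}).
$$

Given a hidden path with this maximum and $n=2^i$, the sum of the observations has mean at least $\sqrt n\,2^{(i-j)/2}$. If $2^{i-j}\ge16\log(i+1)$, Hoeffding's inequality bounds the conditional probability of $\{\sigma>n\}$ by $\exp(-2^{i-j}/8)$. All remaining $i$ satisfy $2^i=O(2^j\log(j+1))$. Summing first over $i$ gives

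$$
\mathbb E_Q\sigma\le2+\sum_i2^iQ(\sigma>2^i)\le2+C\sum_jq_j2^j\log(j+1)<\infty.
$$

By Theorem 4.1, $I>0$ and $V_1(b)/b\to1/I$. Also $I\le\log2$, since every member of $\mathcal E_n$ is at most $2^n$.

*Failure of the SPRT.* Let $Q_j$ be the i.i.d. law with mean $2^{-j/2}$. Put $n_j=\lfloor j2^j/8\rfloor$ and take $n\le n_j$. Since $(1-4^{-j})^n\ge1/2$, we have $Q\ge q_jQ_j/2$ on $\mathcal F_n$.

The density $\Lambda$ of $Q_j$ with respect to $P$ on $\mathcal F_n$ satisfies

$$
\mathbb E_{Q_j}\Lambda=(1+2^{-j})^n\le e^{j/8}.
$$

For large $j$, Markov's inequality therefore gives $Q_j(\Lambda\le2/q_j)\ge1/2$. On this event, $P\ge q_jQ_j/2$ as well. Hence

$$
\pi_n=\sum_{x\in\{-1,1\}^n}\min\{P(x),Q(x)\}\ge q_j/4 .
$$

Since $(n_j-n_{j-1})q_j$ is of order $j^{-1/2}$, we obtain $\sum_n\pi_n=\infty$. Theorem 5.1, with $K=1$, shows that the SPRT has infinite mean for every $b>0$. ∎

**Proof of Proposition 5.4.** Since $P(\sigma=\infty)>0$, Birkhoff's theorem under $P$ provides a binary sequence $x$ such that

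$$
G=\{i\ge0:\sigma(\theta^ix)=\infty\}
$$

has positive density.

Let $i_0=100(1+r)$, and let $q_i=c\,(i+i_0)^{-1-r}$, $i\ge0$, be a probability distribution. Let $(J_t)$ be the Markov chain that moves from $i$ to $i+1$ with probability $q_{i+1}/q_i$ and otherwise resets to $0$. It is irreducible with stationary law $q$, and we start it from $q$. Every reset probability is at most $(1+r)/i_0=1/100$. Let $Q$ be the law of $X_t=x_{J_t+1}$, which is stationary and ergodic.

If $J_1=i\in G$ and no reset occurs up to time $n$, the first $n$ observations agree with those of $\theta^ix$, so $\sigma>n$. This event has probability $q_{i+n-1}$. Thus, for some $c'>0$ and all large $n$,

$$
Q(\sigma>n)\ge|G\cap[0,n)|\,q_{2n}\ge c'n^{-r}.
$$

It follows that $\mathbb E_Q\sigma^r=\infty$.

Let $B_n$ be the set of words of length $n$ produced by paths with $J_1<2^{n/4}$ and at most $n/20$ resets. Such a word is determined by $J_1$ and the reset times. Since $H(1/20)<0.3\log2$, there are at most $2\cdot2^{0.55n}$ such words, so $P(B_n)\le2\cdot2^{-0.45n}$.

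The number of resets is stochastically dominated by a binomial variable with parameters $n$ and $1/100$. Also, $\Pr(J_1\ge2^{n/4})=O(2^{-rn/4})$. So $Q(B_n^c)$ decays exponentially, and hence so does $\pi_n$. The final claim follows from Theorem 4.3. ∎
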